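# A Short Proof of the Gini-Smoothness Lower Bounds for Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial multi-armed bandit, an agent repeatedly plays a set of arms, sees their outcomes, and is rewarded by a known function of their means. Merlis and Mannor (2020) proved regret lower bounds for general smooth rewards in terms of a modified Gini-smoothness. We give a short, self-contained proof of both their problem-dependent and problem-independent bounds, with equal or better constants. The squared smoothness is the variance of a linearized reward, and we reweight the arm distribution by that same random variable. This one variance then controls both the gap and the KL divergence, and Jensen's inequality gives the two bounds. The proof needs no matrix inversion, no optimization over perturbations, and no separate treatment of tied or extreme means.

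**Keywords:** Combinatorial Multi-Armed Bandits, Lower Bounds, Gini-Weighted Smoothness, Change of Measure

## 1. Introduction

In the Combinatorial Multi-Armed Bandit (CMAB) problem, each action is a set of $K$ out of $m$ arms. Playing an action reveals a random outcome of each of its arms, and the value of the action is a known function $r$ of their unknown means. Sums of means model routing problems, while nonlinear rewards arise in coverage and recommendation problems. The agent is judged by its regret against the best action.

How large the regret must be depends on the sensitivity of $r$ to the means. Merlis and Mannor (2020) quantified this through the *modified Gini-smoothness* $\tilde\gamma_g$, and deduced that the upper bounds of Merlis and Mannor (2019) are tight up to logarithmic factors. Their proof perturbs a distribution with up to $K$ free parameters. It bounds the gap by a linear form and the KL divergence by a quadratic form, and maximizes the resulting ratio. The maximum is identified with $\tilde\gamma_g^2$ by the Sherman–Morrison formula and summation by parts.

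In this work, we prove their problem-dependent bound (**Theorem 1**) and problem-independent bound (**Theorem 2**) with one parameter. Let $X$ be the outcome of an action with mean $\mu$, and let $W=\langle\nabla r(\mu),X-\mu\rangle$. Multiplying the law of $X$ by $1+\theta W$ changes the reward by $\theta\,\mathbb E[W^2]+o(\theta)$, at a KL cost of at most $\theta^2\,\mathbb E[W^2]$. When the arms are thresholds of a common uniform variable, $\mathbb E[W^2]$ is term by term the definition of $\tilde\gamma_g^2$.

The same variable also gives a short proof of the relations between smoothness measures on which the tightness claim rests (**Propositions 3 and 4**). Theorems and propositions are numbered as in their paper. We use none of its results, and no external bandit lower bound.

## 2. Related Work

The closest work is Merlis and Mannor (2020), which contains the only proof of these bounds that we know. We keep their action sets and their base distribution. Our perturbed distribution also coincides with the solution of their optimization problem, as explained at the end of Section 4. After solving that problem, they remark in their Appendix B that $\tilde\gamma_g^2$ is a variance, and use this to show that it is nonnegative. Our contribution is that starting from the variance makes the optimization and its evaluation unnecessary. Table 1 compares the two proofs.

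For linear rewards, lower bounds on disjoint actions appear in Kveton et al. (2015) and Degenne and Perchet (2016). Perrault et al. (2020) express such a bound through the variance of an action's reward, and Zhou et al. (2024) give a gap-free counterpart. Perrault et al. shift the mean of a Gaussian vector, which is not available for outcomes in $[0,1]$.

Our two tools are classical. Reweighting a distribution by the influence function of a parameter is the *least favorable submodel* of semiparametric statistics (Stein, 1956; van der Vaart, 1998, Chapter 25). Kato et al. (2022) use such submodels for best-arm identification. Changing the law of one action goes back to Lai and Robbins (1985) and, for problem-independent bounds, to Auer et al. (2002). Kaufmann et al. (2016) analyze this change with Jensen's inequality, and Garivier et al. (2019) derive both kinds of bound from a single inequality. Our Lemma 1 is a variant in that spirit, and its proof is the easy direction of the Donsker–Varadhan formula.

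| Task | Merlis and Mannor (2020) | This proof |
|---|---|---|
| Choosing the perturbation | Maximizing a ratio of quadratic forms | Multiplying by $1+\theta W$ |
| Bounding the divergence | Atom-by-atom estimates, collected in a matrix | One line, Equation (7) |
| Obtaining $\tilde\gamma_g^2$ | Matrix inversion and summation by parts | One covariance, Equation (4) |
| Tied means, and means $0$ or $1$ | Separate arguments | No special case |
| Passing to regret | Two lemmas built on Garivier et al. (2019), a second perturbation, and Pinsker's inequality | Jensen's inequality, within the same family |

*Table 1: The ingredients of the two proofs.*

## 3. Preliminaries and Notations

Write $[n]=\{1,\dots,n\}$. For distributions $P,Q$ with the same finite support, let $D_{\mathrm{KL}}(P,Q)=\sum_xP(x)\ln\frac{P(x)}{Q(x)}$.

A CMAB problem $\underline\nu$ consists of a family $\mathcal S$ of $K$-element subsets of $[m]$, called actions, and a distribution on $[0,1]^m$. In round $t$, the agent chooses $S_t\in\mathcal S$ using its past observations and an independent random seed. A fresh outcome vector is drawn, and the agent observes its restriction $Y_t$ to $S_t$. We denote by $\nu_S$ the law of the restriction to $S$.

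As in Merlis and Mannor (2020), the reward is *smooth index invariant*. That is, an action whose arms have means $\mu\in[0,1]^K$ has reward $r(\mu)$, where $r$ is differentiable and does not depend on the order in which the arms are listed. The reward is *monotone* if all its partial derivatives are nonnegative.

The gap $\Delta_S$ is the largest reward of an action minus the reward of $S$, and the *minimal gap* is the smallest positive gap. If $N_S$ counts the plays of $S$ in the first $T$ rounds, the regret is $R(T)=\sum_S\Delta_SN_S$.

The following inequality is all we need about strategies.

**Lemma 1.** *Let $\underline\nu,\underline\nu'$ be problems with the same actions, such that $\nu_A=\nu'_A$ for all $A\ne S$. Suppose that $P=\nu_S$ and $Q=\nu'_S$ have the same finite support. Write $\mathbb E,\mathbb E'$ for the expectations of a fixed strategy in the two problems. Then, for all $T\ge1$ and $\delta\in(0,1]$,*

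$$
\mathbb E'\Big[1-\frac{N_S}{T}\Big]+\delta\;\ge\;\delta^{\,\mathbb E[N_S]/T}\,e^{-\mathbb E[N_S]\,D_{\mathrm{KL}}(P,Q)}. \tag{1}
$$

**Proof.** Given the seed, the actions are determined by the earlier observations. The likelihood ratio of the history under $\underline\nu'$ against $\underline\nu$ is therefore $L=\prod_{t\le T:\,S_t=S}Q(Y_t)/P(Y_t)$. Since $S_t$ is chosen before $Y_t$ is drawn, $\mathbb E[\ln L]=-\mathbb E[N_S]\,D_{\mathrm{KL}}(P,Q)$. By Jensen's inequality,

$$
\mathbb E'\big[\delta^{N_S/T}\big]=\mathbb E\big[\delta^{N_S/T}L\big]\ge\exp\Big(\frac{\mathbb E[N_S]}{T}\ln\delta+\mathbb E[\ln L]\Big),
$$

and the last expression is the right side of (1). Finally, convexity gives $\delta^z\le1-z+z\delta\le1-z+\delta$ for $z\in[0,1]$. ∎

### 3.1 Smoothness Measures

Fix $\mu\in[0,1]^K$ and $I\subsetneq[K]$, and put $g=\nabla r(\mu)$ and $K_I=K-|I|$. Let $\prec$ order the indices outside $I$ by nondecreasing mean, with ties broken arbitrarily. The modified Gini-smoothness of Merlis and Mannor (2020) is defined by

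$$
\tilde\gamma_g^2(\mu;I)=\sum_{i\notin I}\mu_i(1-\mu_i)g_i^2+2\sum_{i\prec j}\mu_i(1-\mu_j)g_ig_j .
$$

Since $i\prec j$ implies $\mu_i=\min\{\mu_i,\mu_j\}$, we can drop the ordering:

$$
\tilde\gamma_g^2(\mu;I)=\sum_{i,j\notin I}\big(\min\{\mu_i,\mu_j\}-\mu_i\mu_j\big)g_ig_j. \tag{2}
$$

The L1 and L2 Gini-smoothness measures appear only in Section 6. With $w_i=\sqrt{\mu_i(1-\mu_i)}\,g_i$, they are

$$
\gamma_{g,1}^2(\mu;I)=\Big(\sum_{i\notin I}w_i\Big)^2,\qquad \gamma_{g,2}^2(\mu;I)=\sum_{i\notin I}w_i^2 .
$$

## 4. Problem-Dependent Lower Bounds

This section proves the logarithmic lower bound. We first recall the strategies and problems that it concerns.

**Definition 1.** A strategy is *consistent* if $\mathbb E[N_S]=o(T^\alpha)$ in every CMAB problem, for every action with $\Delta_S>0$ and every $\alpha\in(0,1]$.

**Definition 2.** A problem is *$I$-disjoint* if every two distinct actions intersect exactly in $I$, and the arms in $I$ are independent of the other arms.

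**Theorem 1.** *Let $r$ be smooth index invariant and let $m\ge2K$. Let $\mu\in[0,1]^K$ and $I\subsetneq[K]$ satisfy $\tilde\gamma_g^2(\mu;I)>0$. For every sufficiently small $\Delta>0$, there is an $I$-disjoint problem with minimal gap $\Delta$, whose optimal action has mean $\mu$, on which every consistent strategy satisfies*

$$
\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\ge\frac{(m-2K)\,\tilde\gamma_g^2(\mu;I)}{4K_I\,\Delta}.
$$

Choosing $I$ to maximize $\tilde\gamma_g^2(\mu;I)/K_I$ gives Theorem 1 of Merlis and Mannor (2020), with $4$ in place of their $8$. If this maximum is zero or $m<2K$, their bound is not positive, and their proof sets these cases aside as well.

The theorem extends to sums, in which each of $M$ summands has its own copy of the $m$ arms.

**Corollary 1.** *For the reward $\sum_{k=1}^Mr(\mu^{(k)})$, Theorem 1 holds with its bound multiplied by $M^2$, and with $\mu^{(k)}=\mu$ for all $k$ at the optimal action.*

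To see this, let each action select the same arms in every copy, and let all copies of an arm return the same outcome. Problems of this form are exactly the problems with reward $Mr$, whose modified smoothness is $M\tilde\gamma_g$.

Two examples illustrate the bound. For the linear reward, $\mu=(\frac12,\dots,\frac12)$ and $I=\emptyset$ give $\tilde\gamma_g^2/K_I=K/4$. For the coverage reward $1-\prod_j(1-\mu_j)$, the choice $\mu=(\frac12,0,\dots,0)$ and $I=\{2,\dots,K\}$ gives $\tilde\gamma_g^2/K_I=1/4$.

**Proof of Theorem 1.** Write $\gamma=\tilde\gamma_g(\mu;I)>0$.

**Step 1:** *The actions and a one-parameter family of laws.*

Let $n=1+\lfloor(m-K)/K_I\rfloor$. Then $|I|+nK_I\le m$, and

$$
n\ge2,\qquad n\ge\frac{m-K}{K_I},\qquad n-1\ge\frac{m-2K}{K_I}. \tag{3}
$$

Form $n$ actions, each consisting of $I$ and a private block of $K_I$ arms, which we index by $[K]\setminus I$. Each arm $i\in I$ always returns $\mu_i$, unused arms return $0$, and different blocks are independent. Whatever laws we give the blocks, the problem is $I$-disjoint, and changing the law of one block affects only its own action.

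Let $U$ be uniform on $[0,1]$. Put $X_i=\mathbf 1\{U\le\mu_i\}$ for $i\notin I$, and $X_i=\mu_i$ for $i\in I$. The law $\nu_0$ of $X$ has finite support and mean $\mu$. Define $W(x)=\langle g,x-\mu\rangle$, and abbreviate $W=W(X)$. For $i,j\notin I$ we have $\mathbb E[X_iX_j]=\min\{\mu_i,\mu_j\}$, so (2) gives

$$
\mathbb E[W]=0,\qquad\mathbb E[W^2]=\gamma^2. \tag{4}
$$

For all sufficiently small $|\theta|$, the factor $1+\theta W$ is positive and has mean one. Hence

$$
\nu_\theta(x)=\big(1+\theta W(x)\big)\,\nu_0(x)
$$

is a probability distribution with the same support as $\nu_0$. It can therefore be assigned to any of the actions.

**Step 2:** *The gap and the divergence.*

The mean of $\nu_\theta$ is $\mu+\theta v\in[0,1]^K$, where $v=\mathbb E[(X-\mu)W]$. The function $f(\theta)=r(\mu+\theta v)-r(\mu)$ is continuous, with $f(0)=0$ and

$$
f'(0)=\langle g,v\rangle=\mathbb E[W^2]=\gamma^2 .
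$$

So there is $\theta_0>0$ such that $\nu_\theta$ is defined and

$$
f(\theta)/\theta\ge\gamma^2/2\qquad\text{whenever }0<|\theta|\le\theta_0. \tag{5}
$$

Put $\Delta_0=\theta_0\gamma^2/2$, and let $0<\Delta\le\Delta_0$. Since $f(-\theta_0)\le-\Delta_0$, the intermediate value theorem gives $\theta\in[-\theta_0,0)$ with

$$
f(\theta)=-\Delta. \tag{6}
$$

Fix this $\theta$. By (5), $|\theta|\le2\Delta/\gamma^2$. Using $\ln(1+y)\le y$ and (4),

$$
D_{\mathrm{KL}}(\nu_\theta,\nu_0)=\mathbb E\big[(1+\theta W)\ln(1+\theta W)\big]\le\mathbb E\big[(1+\theta W)\,\theta W\big]=\theta^2\gamma^2\le\frac{4\Delta^2}{\gamma^2}. \tag{7}
$$

**Step 3:** *From divergence to regret.*

Let $\underline\nu$ assign $\nu_0$ to one action and $\nu_\theta$ to all the others. By (6), the first action is optimal, its mean is $\mu$, and every other action has gap $\Delta$.

Fix a consistent strategy, a suboptimal action $S$, and $\eta\in(0,\theta_0]$. Obtain $\underline\nu'$ by changing the law of $S$ to $\nu_\eta$. By (5), $f(\eta)>0$, so $S$ is the only optimal action of $\underline\nu'$. Consistency gives $\mathbb E'[T-N_S]=o(T^\alpha)$ for every $\alpha\in(0,1]$. Apply Lemma 1 with $\delta=1/T$ and take logarithms:

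$$
\mathbb E[N_S]\Big(D_{\mathrm{KL}}(\nu_\theta,\nu_\eta)+\frac{\ln T}{T}\Big)\ge\ln T-\ln\big(1+\mathbb E'[T-N_S]\big)=(1-o(1))\ln T .
$$

Thus $\liminf_T\mathbb E[N_S]/\ln T\ge1/D_{\mathrm{KL}}(\nu_\theta,\nu_\eta)$. The left side does not depend on $\eta$, and the divergence is a finite sum of continuous functions of $\eta$. Letting $\eta\downarrow0$ and using (7),

$$
\liminf_{T\to\infty}\frac{\mathbb E[N_S]}{\ln T}\ge\frac{\gamma^2}{4\Delta^2}.
$$

Multiply by $\Delta$, sum over the $n-1$ suboptimal actions, and apply (3). ∎

**Why no optimization is needed.** Consider any reweighting $(1+\theta h)\nu_0$ with $\mathbb E[h]=0$. It changes the reward at rate $\mathbb E[Wh]$, and the computation in (7) bounds its divergence by $\theta^2\mathbb E[h^2]$. By Cauchy–Schwarz, $h=W$ maximizes $\mathbb E[Wh]^2/\mathbb E[h^2]$. Accordingly, the coordinates of the optimizer $\epsilon^*$ computed by Merlis and Mannor are a common multiple of the numbers $W(x)\nu_0(x)$.

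## 5. Problem-Independent Lower Bounds

We now allow the problem to depend on the strategy and the horizon. The same laws apply, with a gap of order $1/\sqrt T$ and a constant $\delta$ in Lemma 1.

**Theorem 2.** *Let $r$ be smooth index invariant, and let $m\ge2K$, $\mu\in[0,1]^K$ and $I\subsetneq[K]$. There is $T_0$ such that, for every $T\ge T_0$ and every strategy, some $I$-disjoint problem $\underline\nu'$ whose optimal action has mean $\mu$ satisfies*

$$
\mathbb E'[R(T)]\ge\frac{\tilde\gamma_g(\mu;I)}{32}\sqrt{\frac{T(m-K)}{K_I}}.
$$

Maximizing over $I$ gives Theorem 2 of Merlis and Mannor (2020), with their condition $m\ge3K$ relaxed to $m\ge2K$. The argument for Corollary 1 again covers sums.

**Corollary 2.** *For the reward of Corollary 1, Theorem 2 holds with its bound multiplied by $M$.*

**Proof of Theorem 2.** We use Steps 1 and 2 above. If $\gamma=0$, assign $\nu_0$ to all actions, and the bound is trivial. Otherwise, let

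$$
\Delta=\frac\gamma4\sqrt{\frac nT},\qquad T_0=\frac{n\gamma^2}{16\Delta_0^2}.
$$

For $T\ge T_0$ we have $\Delta\le\Delta_0$. Choose $\theta$ as in (6), so that (7) gives $D_{\mathrm{KL}}(\nu_\theta,\nu_0)\le n/(4T)$.

Let $\underline\nu$ assign $\nu_\theta$ to all $n$ actions. Some action $S$ has $\mathbb E[N_S]\le T/n\le T/2$. Obtain $\underline\nu'$ by changing its law to $\nu_0$. Then $S$ has mean $\mu$, and all other actions have gap $\Delta$. Lemma 1 with $\delta=1/4$ yields

$$
\frac{\mathbb E'[R(T)]}{T\Delta}=\mathbb E'\Big[1-\frac{N_S}T\Big]\ge\frac12e^{-1/4}-\frac14\ge\frac18,
$$

since $e^{-1/4}\ge3/4$. Hence $\mathbb E'[R(T)]\ge\gamma\sqrt{nT}/32$, and (3) finishes the proof. ∎

## 6. Relations Between Smoothness Measures

The proofs of both theorems are now complete. To compare them with the upper bounds of Merlis and Mannor (2019), one must pass from $\tilde\gamma_g$ to $\gamma_{g,2}$. The variance formula (4) shortens this step too. For $0<a\le b<1$, put

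$$
C(a,b)=1+\frac14\ln\frac{b(1-a)}{a(1-b)}.
$$

**Proposition 3.** *If $\mu_i\in[a,b]\cup\{0,1\}$ for all $i\notin I$, then $\tilde\gamma_g^2(\mu;I)\ge\gamma_{g,1}^2(\mu;I)/C(a,b)$.*

**Proposition 4.** *Let $\kappa=1$ if $r$ is monotone, and $\kappa=2$ otherwise. If $\mu_i\in[a,b]\cup\{0,1\}$ for all $i$, then*

$$
C(a,b)\max_{I\subsetneq[K]}\frac{\tilde\gamma_g^2(\mu;I)}{K_I}\;\ge\;\max_{I\subsetneq[K]}\frac{\gamma_{g,1}^2(\mu;I)}{K_I}\;\ge\;\frac{\gamma_{g,2}^2(\mu;\emptyset)}{\kappa\,(1+\ln K)}.
$$

Since $C(a,b)\le3+\ln\frac1a+\ln\frac1{1-b}$, these imply the corresponding propositions of Merlis and Mannor (2020). The case $\kappa=2$ extends their L2 lower bound to non-monotone rewards, which they left as future work.

**Proof of Proposition 3.** Let $\varphi(u)=\sqrt{u(1-u)}$ on $[a,b]$. Extend it linearly on $[0,a]$ and $[b,1]$, with $\varphi(0)=\varphi(1)=0$. For $U$ and $W$ as in Step 1,

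$$
\mathbb E[W\varphi'(U)]=\sum_{i\notin I}g_i\varphi(\mu_i)=\sum_{i\notin I}w_i,
$$

$$
\mathbb E[\varphi'(U)^2]=(1-a)+\int_a^b\Big(\frac1{4u(1-u)}-1\Big)du+b=C(a,b).
$$

The claim follows from Cauchy–Schwarz and (4). ∎

**Proof of Proposition 4.** The first inequality is Proposition 3. For the second, we apply the harmonic-sum argument of Merlis and Mannor to each sign separately.

Let $\Lambda=\max_I\gamma_{g,1}^2(\mu;I)/K_I$, and list the positive entries of $w$ as $w_{(1)}\ge w_{(2)}\ge\cdots$. Taking $[K]\setminus I$ to be the indices of the first $l$ of them shows that $\Lambda\ge l\,w_{(l)}^2$. Therefore,

$$
\sum_{i:\,w_i>0}w_i^2\le\Lambda\sum_{l=1}^K\frac1l\le\Lambda(1+\ln K).
$$

The same argument applied to $-w$ bounds the contribution of the negative entries. There are none if $r$ is monotone. ∎

## 7. Summary and Future Work

We derived both lower bounds of Merlis and Mannor (2020) from one variance identity, one family of reweighted laws, and Jensen's inequality. Two directions remain.

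**Other base distributions.** The threshold construction enters the proofs of Theorems 1 and 2 only through (4). Any finitely supported law on $[0,1]^K$ with mean $\mu$ that is constant on $I$ may replace it. The bounds then hold with $g^\top\Sigma g$ in place of $\tilde\gamma_g^2$, where $\Sigma$ is the covariance matrix of that law. It would be interesting to find equally short arguments for actions that overlap arbitrarily.

**Extreme means.** The factor $C(a,b)$ still grows when the means spread toward $0$ or $1$. We do not settle whether other instances remove it from the comparison with the upper bounds.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
- R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016. arXiv:1612.01859.
- A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019. arXiv:1602.07182.
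- M. Kato, M. Imaizumi, T. Ishihara, and T. Kitagawa. Best arm identification with contextual information under a small gap. arXiv:2209.07330, 2022.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016. arXiv:1407.4443.
- B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.
- N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*, 2019. arXiv:1905.03125.
- N. Merlis and S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. *COLT*, PMLR 125:2830–2857, 2020. arXiv:2002.05392.
- P. Perrault, V. Perchet, and M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. *COLT*, 2020. arXiv:2604.13738.
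- C. Stein. Efficient nonparametric testing and estimation. *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- J. Zhou, P. Gaillard, T. Rahier, H. Zenati, and J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. *NeurIPS*, 2024. arXiv:2402.15171.
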